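# The Phase-Space Error of Deterministic Conjugate Splitting Integrators: A Sharp Order-3/2 Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate and splitting integrators sample from augmented diffusion models by updating position and momentum in place. We determine how accurate deterministic integrators of this kind can be when scores are exact and error is measured on the *joint* law of position and momenta. We allow $k\ge1$ momentum vectors, $N$ score evaluations, and arbitrary real coefficients shared across data coordinates. On a class of smooth product targets of unbounded dimension, the optimal worst-case Wasserstein error is
$$\Theta\left(\frac{1}{N\min\{k,\sqrt N\}}\right).$$
The same rate holds for the square root of the KL divergence. In this sense, no conjugation, splitting or schedule takes Phase Space Langevin Diffusion ($k=1$) beyond first order. More momenta help, but only up to order $3/2$. The lower bound needs no stability or consistency assumption. The upper bound comes from a new splitting scheme, which also attains this rate for smooth non-product targets in any fixed dimension.

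## 1 Introduction

Augmented diffusions attach Gaussian momenta to the data (Dockhorn et al., 2022). For one such model, Phase Space Langevin Diffusion (PSLD; Pandey & Mandt, 2023), Pandey, Rudolph & Mandt (2023) developed two families of fast samplers. Their conjugate integrators take Euler steps in linear coordinates selected by a free matrix $B_t$. Their splitting integrators update position and momentum in turn. They bound the local errors of a Verlet scheme by $O(\Gamma h^2)$ and $O(\nu h^2)$, where $\Gamma,\nu$ are friction parameters, and leave the choice of $B_t$ open.

Known order lower bounds concern particular solvers (Jiao et al., 2025; 2026). They do not say what a better $B_t$, a longer splitting, or a larger phase space could achieve.

**Problem Statement: The Best In-Place Integrator.** The probability-flow ODE of an augmented diffusion ends at the product of the data law and a Gaussian momentum law. We ask how closely any deterministic in-place integrator can reproduce this joint law. Our contributions are as follows.

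- **A lower bound for all coefficients.** With exact scores, every such integrator has error $\Omega(1/(N\min\{k,\sqrt N\}))$ on some smooth product target (Theorem 1). One target works for any finite menu of integrators, so tuning over that menu does not help. Its dimension depends on the menu.
- **A matching integrator.** We construct a scheme whose leading density error is a fourth Hermite polynomial in one momentum direction. Changing the direction between steps makes these errors nearly orthogonal (Theorem 2).

| Phase space | Optimal joint error |
|---|---|
| PSLD, $k=1$ | $\Theta(N^{-1})$ |
| $1\le k\le\sqrt N$ | $\Theta(k^{-1}N^{-1})$ |
| $k\ge\sqrt N$ | $\Theta(N^{-3/2})$ |

*Table 1: Worst-case $W_2$ error of the best deterministic in-place integrator on the class $\mathcal C$ of Section 2.*

The joint law matters when the sampler serves as a flow, as in encoding or augmented likelihood evaluation (Huang et al., 2020). Our lower bound does not apply to the position marginal alone, to samplers with additional storage, or to samplers that draw fresh noise.

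## 2 Background

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let the data law be $\mu=f\gamma$ with $f$ smooth and positive. For $\sigma\in[0,1]$ and $\xi\sim\gamma$, put
$$F_\sigma(y)=\mathbb E f(y+\sqrt\sigma\,\xi),\qquad V_\sigma=\nabla\log F_\sigma .$$
The heat equation for $F_\sigma$ gives
$$\partial_\sigma V=\tfrac12\Delta V+(\nabla V)V. \tag{1}$$

**Non-Augmented Diffusions.** For $x_0\sim\mu$, the variable $\rho x_0+\sqrt{1-\rho^2}\,\xi$ has density $p_\rho(x)=\gamma(x)F_{1-\rho^2}(\rho x)$. The probability-flow ODE (Kim & Milman, 2012; Song et al., 2021) is
$$\frac{dx}{d\rho}=V_{1-\rho^2}(\rho x),\qquad 0\le\rho\le1. \tag{2}$$
It carries $\gamma$ to $\mu$ through the densities $p_\rho$.

**Augmented Diffusions.** The state is $z=(x,m_1,\dots,m_k)\in(\mathbb R^d)^{k+1}$. Matrices of size $k+1$ act on these blocks. For $a\in\mathbb R^{k+1}$, we write $a\cdot z\in\mathbb R^d$ for the corresponding linear combination of blocks.

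Given $x_0$, the forward state is Gaussian with mean $\alpha_t\otimes x_0$ and covariance $\Sigma_t\otimes I_d$, where $\alpha_t\ne0$ and $\Sigma_t\succ0$ for $t>0$. We scale the terminal momenta to unit variance, so the target is
$$\pi=\mu\otimes\gamma^{\otimes k}.$$

**Targets.** We call $\mu$ *$L$-regular* if, for every $\sigma\in[0,1]$, $F_\sigma$ is finite, $|V_\sigma(0)|\le L$, and $|\nabla^jV_\sigma|\le L$ for $1\le j\le6$.

Any compactly supported law convolved with a nondegenerate isotropic Gaussian is $L$-regular for some $L$. In that case $V_\sigma$ is a linear function plus a multiple of the mean of an exponential tilt of the compactly supported law.

We measure the departure of $\mu$ from $\gamma$ by
$$\|\mu\|_\kappa=\sup_{\sigma\in[0,1],\ 0\le j\le6,\ y}e^{-\kappa|y|^2}|\nabla^jV_\sigma(y)|.$$
Fix $\kappa_0$ to be the constant $\kappa$ of Theorem 2 for $d=L=1$. The class $\mathcal C$ consists of all finite products $\bigotimes_i\mu_i$ of $1$-regular laws on $\mathbb R$ with $\sum_i\|\mu_i\|_{\kappa_0}^2\le1$.

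## 3 Designing Optimal Integrators for Augmented Diffusions

We first describe the design space, then bound its accuracy, and finally attain the bound.

### 3.1 In-Place Integrators

**Definition 3.1.** An *$(N,k)$-integrator* $S$ starts from a standard Gaussian $z\in(\mathbb R^d)^{k+1}$ and applies
$$z\leftarrow P_nz+u_n\otimes V_{\sigma_n}(a_n\cdot z),\qquad n=1,\dots,N. \tag{3}$$
The coefficients $P_n\in\mathbb R^{(k+1)\times(k+1)}$, $u_n,a_n\in\mathbb R^{k+1}$ and $\sigma_n\in(0,1)$ are arbitrary. If $q$ is the output law, the error is $\mathcal E_S(\mu)=W_2(q,\pi)$.

The matrices may be singular and the noise levels may come in any order. A different centered Gaussian prior of block form can be absorbed into $P_1$ and $a_1$.

**Proposition 1.** *Consider a deterministic sampler that alternates exact score evaluations with blockwise linear combinations of its state and its latest score. If it makes $N$ evaluations, it is an $(N,k)$-integrator.* (Proof in Appendix B.1.)

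This covers $\lambda$-DDIM for every $B_t$ of the same $2\times2$ block form as the PSLD coefficients. It also covers the naive, reduced and conjugate versions of symplectic Euler and velocity Verlet in Pandey, Rudolph & Mandt (2023).

### 3.2 A Lower Bound for Every Conjugation and Splitting

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $N,k\ge1$ and every finite set $\mathcal S$ of $(N,k)$-integrators, some $\mu\in\mathcal C$ satisfies*
$$\mathcal E_S(\mu)\ge\frac{c}{N\min\{k,\sqrt N\}}\qquad\text{for every }S\in\mathcal S.$$

The proof is in Appendix B. The set $\mathcal S$ may contain, for example, all integrators with double-precision coefficients. The theorem also bounds from below the root mean square distance between $S$ and any map that transports the prior exactly to $\pi$.

The obstruction is phase-space volume. On a one-dimensional Gaussian target, evaluation $n$ multiplies volume by a factor $1+\beta_n$. Accuracy on this target fixes $\sum_n\log(1+\beta_n)$. Accuracy on small non-Gaussian perturbations forces $\sum_n\beta_n$ to have nearly the same value. Concavity separates the two sums by an amount of order $1/N$.

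Momenta can spread this discrepancy over many directions. A rank bound limits how far it can be spread.

Suppose instead that every update is a linear map composed with a *shear*, meaning that $P_n$ is invertible and $a_n^\top P_n^{-1}u_n=0$. The symplectic splittings of molecular dynamics have this form. For fixed $k$, such schemes do not converge uniformly on $\mathcal C$ at all.

**Corollary 1.** *For every finite set of shear $(N,k)$-integrators, some Gaussian $\mu\in\mathcal C$ gives each of them error at least $c'/\sqrt{\min\{k,N\}}$, where $c'>0$ is absolute.*

### 3.3 An Integrator That Attains the Bound

Take $K=\lfloor N/22\rfloor$ steps of size $h=1/K$. Choose unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^k$ with
$$\sum_{n,n'}(\theta_n^\top\theta_{n'})^4\le K+\frac{3K^2}{k(k+2)}. \tag{4}$$
Such vectors exist because independent uniform unit vectors satisfy (4) in expectation.

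At step $n$, set $\rho=(n-\frac12)h$, $\sigma=1-\rho^2$ and $V=V_\sigma$. Only $x$ and $w=\theta_n\cdot m$ change. Adding $W$ to $w$ means adding $\theta_n\otimes W$ to $m$.

Put $\eta=h^{1/4}$, and choose $\tau=\pm\sqrt h$ so that $\sigma+\tau\in(0,1)$. Define
$$D_\sigma V=\frac{V_{\sigma+\tau}-V_\sigma}{\tau},\qquad D_vV(y)=\frac{V(y+\eta v)-V(y-\eta v)}{2\eta}\quad(v=x,w).$$
One step applies $\mathsf B^+$, $\mathsf A$, $\mathsf B^-$ and $\mathsf C$, in that order:
$$
\begin{aligned}
\mathsf B^\pm:\quad& w\leftarrow w\pm\tfrac{\rho\sqrt h}{2}V(\rho x+\sqrt h\,w),\quad\text{then}\quad w\leftarrow w\mp\tfrac{\rho\sqrt h}{2}V(\rho x);\\
\mathsf A:\quad& x\leftarrow x+hV(\rho x);\\
\mathsf C:\quad& x\leftarrow x+h^2\big(\tfrac\rho2D_\sigma-\tfrac\rho4D_w^2\big)V(\rho x),\\
& w\leftarrow w+h^2\big(\tfrac{\rho^2}4D_\sigma D_w+\tfrac\rho4D_xD_w-\tfrac{\rho^2}8D_w^3\big)V(\rho x).
\end{aligned}
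$$
To execute $\mathsf C$, expand its differences into 17 terms and apply them one at a time, each at the current state. A step thus consists of 22 updates of the form (3). None of the coefficients depends on the target.

**Theorem 2.** *For every $d$ and $L$ there are $\kappa\in(0,\frac12]$, $C$ and $N_0$ such that, for every $L$-regular $\mu$ on $\mathbb R^d$, every $k\ge1$ and every $N\ge N_0$, this integrator is a diffeomorphism and*
$$W_2(q,\pi)+\sqrt{\mathrm{KL}(q\|\pi)+\mathrm{KL}(\pi\|q)}\le\frac{C\|\mu\|_\kappa}{N\min\{k,\sqrt N\}}.$$

The proof is in Appendix C. Equation (1) expresses the term missing from Euler's method through a time derivative and a Laplacian. The momentum supplies an unbiased probe for that Laplacian. Probing correlates $x$ with $w$, and the momentum updates remove the quadratic part of this correlation. Only a fourth Hermite polynomial remains, which explains the fourth power in (4).

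### 3.4 Combining the Two Bounds

**Corollary 2.** *Uniformly over $k\ge1$ and $N$ larger than an absolute constant,*
$$\inf_S\sup_{\mu\in\mathcal C}W_2(q,\pi)\ \asymp\ \inf_S\sup_{\mu\in\mathcal C}\sqrt{\mathrm{KL}(q\|\pi)}\ \asymp\ \frac1{N\min\{k,\sqrt N\}},$$
*where $S$ ranges over $(N,k)$-integrators.*

*Proof.* On product targets, (3) acts independently on each data coordinate. Both $W_2^2$ and KL are therefore additive. Theorem 2 with $d=L=1$ gives the upper bounds. Theorem 1 and inequality (13), applied coordinatewise, give the lower bounds. ∎

## 4 Discussion

**Contributions.** On $\mathcal C$, the number of evaluations needed for small joint error $\varepsilon$ is
$$\Theta\big(\max\{(k\varepsilon)^{-1},\varepsilon^{-2/3}\}\big).$$
For PSLD, the choice of $B_t$ cannot improve the exponent beyond first order. Enlarging phase space can, without any additional information about the data.

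The cost comes from having to return the momenta to equilibrium. Without that requirement, one momentum vector can hold the intermediate stage of the midpoint rule, which is second order in position.

**Future Directions.** Our hard targets have unbounded dimension, and the optimal absolute error in a fixed dimension remains open. So does the case of coefficients that couple data coordinates. Finally, our scheme uses finite differences of exact scores. We have not analyzed or tested it with learned scores.

## A Related Work

The closest order lower bounds are those of Jiao et al. (2025; 2026), for DDIM and specific higher-order solvers. Theorem 1 instead ranges over all coefficients and all numbers of momenta. Becker et al. (2026) obtain sharp query bounds for Gaussian targets through rational approximation. Our proof uses Gaussian and non-Gaussian coordinates together. Xun & Price (2026) study dimension dependence with inexact scores, and Bou-Rabee (2026) studies mixing times of kinetic Langevin splittings.

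Proposition 1 rests on the sufficient-statistic observation of Chen et al. (2025). Corollary 1 is related to the non-universality of volume-preserving flows (Draxler et al., 2024). Order barriers based on a term of fixed sign are classical (Sheng, 1989). Using memory that must be restored is the theme of catalytic computation (Buhrman et al., 2014).

Our trace–rank estimate adapts the standard proof of the Welch (1974) bound. The Laplacian probe is a Gaussian version of the Hutchinson (1989) estimator. The score's evolution equation is also used, with auxiliary query points, in the analysis of the sampler in arXiv:2612.41754.

## B Lower Bounds for In-Place Integrators

### B.1 Proof of Proposition 1

Set $\sigma=(1+\alpha_t^\top\Sigma_t^{-1}\alpha_t)^{-1}$ and $a=\sigma\Sigma_t^{-1}\alpha_t$. Completing the square shows that the posterior density of $x_0$ given $z$ is proportional to $f(x_0)\exp(-|x_0-a\cdot z|^2/2\sigma)$. Its mean is $a\cdot z+\sigma V_\sigma(a\cdot z)$.

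The score equals $-\Sigma_t^{-1}(z-\alpha_t\otimes\mathbb E[x_0\mid z])$. It is therefore a linear function of $z$ plus $a\otimes V_\sigma(a\cdot z)$. All linear operations up to the next evaluation combine into one update (3). ∎

### B.2 A Normal Form

Constants in this appendix are absolute, and $\|\mu\|=\|\mu\|_{\kappa_0}$. Since
$$\mathcal E_S\Big(\bigotimes_i\mu_i\Big)^2=\sum_i\mathcal E_S(\mu_i)^2, \tag{5}$$
we can analyze one data coordinate at a time, with $z\in\mathbb R^{k+1}$.

Call $S$ *calibrated* if $\mathcal E_S(\gamma)=0$. For the target $\gamma$ we have $V=0$, so calibration means that $P_N\cdots P_1$ is orthogonal. In particular, each $P_n$ is invertible.

Multiply the state after update $n$ by $P_N\cdots P_{n+1}$. This leaves the output unchanged and keeps the initial law standard Gaussian. After renaming the vectors, the updates become
$$z\leftarrow z+u_nV_{\sigma_n}(a_n\cdot z).$$
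In this normal form, define
$$b_n=a_n^\top u_n,\qquad \tau_n=1-\sigma_n,\qquad \beta_n(s)=\frac{b_ns}{1+\tau_ns},\qquad r_j=\min\{(k+1)^j,2N+1\}.$$

### B.3 Gaussian Coordinates

**Lemma 1.** *Let $S$ be calibrated, $s>0$, and $\mathcal E=\mathcal E_S(\mathcal N(0,1+s))\le\frac12$. Then*
$$\Big|\sum_n\log|1+\beta_n(s)|-\tfrac12\log(1+s)\Big|\le2\sqrt{r_1}\,\mathcal E.$$

*Proof.* Here $V_\sigma(y)=sy/(1+(1-\sigma)s)$. The integrator is therefore a matrix $A$ with $\det A=\prod_n(1+\beta_n(s))$ and $\operatorname{rank}(A-I)\le N$. At most $2N$ of its singular values differ from $1$.

Let $D=\operatorname{diag}(\sqrt{1+s},1,\dots,1)$. The Gaussian Wasserstein formula gives $\mathcal E=\min_O\|AO-D\|_F$ over orthogonal $O$ (Bhatia et al., 2019). By Mirsky's (1960) inequality, this is at least the Euclidean distance between the sorted singular values of $A$ and $D$.

These two lists differ in at most $r_1$ places, and all their entries are at least $\frac12$. The logarithm is $2$-Lipschitz there, so Cauchy–Schwarz finishes the proof. ∎

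### B.4 Non-Gaussian Coordinates

Write $\|\cdot\|_2$ for the $L^2$ norm under the standard Gaussian on $\mathbb R^{k+1}$. We use two standard consequences of the Hermite expansion (Janson, 1997). For a polynomial $U$,
$$\|U\|_2^2=\sum_{l\ge0}\frac{|\mathbb E\nabla^lU|^2}{l!},\qquad \|\nabla U\|_2^2\le(\deg U)\|U\|_2^2. \tag{6}$$

**Lemma 2.** *Suppose that*
$$U(z)=\psi_0(x)+\sum_{n=1}^N\big[(u_n\cdot z)\phi_n(a_n\cdot z)+\psi_n(a_n\cdot z)\big]$$
*has degree at most $2j$, where the $\phi_n,\psi_n$ are univariate polynomials. Then $|U(0)|\le\sqrt{(j+1)r_j}\,\|U\|_2$.*

*Proof.* View the symmetric tensor $T_i=\mathbb E\nabla^{2i}U$ as a square matrix with $(k+1)^i$ rows. Its trace is $\mathbb E\Delta^iU$.

For $i\ge1$, the columns contributed by summand $n$ lie in the span of $a_n^{\otimes i}$ and the symmetrization of $u_n\otimes a_n^{\otimes(i-1)}$. The term $\psi_0$ contributes rank at most one. Hence $\operatorname{rank}T_i\le r_j$ for $0\le i\le j$, and $|\operatorname{tr}T_i|\le\sqrt{r_j}\,\|T_i\|_F$.

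Expanding $U=e^{-\Delta/2}e^{\Delta/2}U$ at zero gives
$$U(0)=\sum_{i=0}^j\frac{(-1)^i\operatorname{tr}T_i}{2^ii!}.$$
Now use $2^ii!\ge\sqrt{(2i)!}$, Cauchy–Schwarz and (6). ∎

**Lemma 3.** *There is an absolute $B\ge1$ with the following property. Given $j\ge1$, $\delta>0$ and a finite set of calibrated integrators, there is a finite product $\nu_j$ of $1$-regular laws, with squared sizes $\|\cdot\|^2$ summing to at most $4^{-j}$, such that for each integrator in the set*
$$\mathcal E_S(\nu_j)\le\delta\quad\Longrightarrow\quad\Big|\sum_nb_n\tau_n^{j-1}-\frac1{2j}\Big|\le B^j\sqrt{r_j}\,\delta .$$

*Proof.* **The perturbation.** Let $g_*=\mathrm{He}_{2j}/\sqrt{(2j)!}$ be the normalized Hermite polynomial. Define
$$[g]=\sup_{\sigma\in[0,1],\ 1\le l\le7,\ y}e^{-\kappa_0y^2}\big|(e^{\sigma\Delta/2}g)^{(l)}(y)\big|.$$
We have
$$e^{\sigma\Delta/2}\mathrm{He}_{2j}(y)=\mathbb E\big(y+\mathrm i\sqrt{1-\sigma}\,\xi\big)^{2j}. \tag{7}$$
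Differentiate (7) and apply $t^l\le\sqrt{l!}\,(2/\kappa_0)^{l/2}e^{\kappa_0t^2/4}$ with $t=|y|+|\xi|$. This gives $[g_*]\le B_0^j$ for an absolute $B_0$.

Multiply $g_*$ by a smooth cutoff at scale $R$ and subtract the Gaussian mean. Call the result $g$. The first seven derivatives of $g-g_*$ vanish on $[-R,R]$ and are bounded by a polynomial independent of $R$. Thus $[g-g_*]\to0$ as $R\to\infty$.

For large $R$ and then small $\epsilon$, the law $\mu_\epsilon=(1+\epsilon g)\gamma$ is therefore $1$-regular, with $\|\mu_\epsilon\|\le3\epsilon B_0^j$. Let $\nu_j$ consist of $\lfloor(3\epsilon(2B_0)^j)^{-2}\rfloor$ copies of $\mu_\epsilon$. It has the required size. By (5), for small $\epsilon$,
$$\mathcal E_S(\nu_j)\le\delta\quad\Longrightarrow\quad\mathcal E_S(\mu_\epsilon)/\epsilon\le4(2B_0)^j\delta. \tag{8}$$

**The linear response.** On $\mu_\epsilon$, the integrator maps $z$ to $z+\epsilon Y_g(z)+O(\epsilon^2)$, uniformly in $z$, where
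$$Y_g(z)=\sum_nu_n\,(e^{\sigma_n\Delta/2}g')(a_n\cdot z).$$
Put $U=z\cdot Y_{g_*}-\operatorname{div}Y_{g_*}-g_*(x)$. This polynomial has the form in Lemma 2. For the output $q$ and target $\pi$ associated with $\mu_\epsilon$,
$$\mathbb E_qU-\mathbb E_\pi U=\epsilon\,\mathbb E[Y_g\cdot\nabla U-g(x)U]+O(\epsilon^2).$$
As $R\to\infty$, the Gaussian expectation on the right tends to $\|U\|_2^2$, by dominated convergence and integration by parts.

To bound the left side, integrate $\nabla U$ along the segments of an optimal coupling. As $\epsilon\to0$, both marginals tend to the standard Gaussian in $W_2$, with all moments bounded. Cauchy–Schwarz therefore bounds the left side by $\mathcal E_S(\mu_\epsilon)(\|\nabla U\|_2+o(1))$.

By (6), we can choose $R$ and then $\epsilon$ so that
$$\|U\|_2\le\sqrt{2j}\,\mathcal E_S(\mu_\epsilon)/\epsilon+\delta$$
for every integrator in the finite set. Under the hypothesis of (8), this gives $\|U\|_2\le B^j\delta$ for an absolute $B$.

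**Evaluation at zero.** By (7), $(e^{\sigma_n\Delta/2}g_*)''(0)=-2j\tau_n^{j-1}g_*(0)$. Hence
$$U(0)=g_*(0)\Big(2j\sum_nb_n\tau_n^{j-1}-1\Big).$$
Also $g_*(0)^2=4^{-j}\binom{2j}{j}\ge1/(2j)$. Lemma 2 and $j+1\le2j$ give the claim. ∎

### B.5 Proofs of Theorem 1 and Corollary 1

**Parameters.** We have $\|\mathcal N(0,1+s)\|\le C_0s$, and this law is $1$-regular for $0<s\le1$. Fix $s_0>0$ with $s_0\le1/(2B)$ and $C_0s_0\le\frac12$. Set
$$c=\frac{s_0^2}{1000},\qquad\delta=\frac c{N\min\{k,\sqrt N\}},\qquad (M,\Lambda)=\begin{cases}(k+1,\ 1),&k\le\sqrt N,\\(1,\ \sqrt{2N+1}),&k>\sqrt N.\end{cases}$$
In both cases
$$\sqrt{r_j}\le\Lambda M^{j/2},\qquad \omega:=2\delta\Lambda\le\frac{4c}{MN}.$$
Let $t_i=2^{-i}s_0/\sqrt M$. Choose $I$ so that $2^{-I}(1+\sum_n|b_n|)\le\delta$ for every calibrated $S\in\mathcal S$.

**The target.** Let $\mu$ be the product of:

1. the laws $\nu_1,\dots,\nu_I$ from Lemma 3;
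2. $M$ copies of $\mathcal N(0,1+t_i)$ for each $0\le i\le I$;
3. enough copies of $\gamma$ that every uncalibrated $S\in\mathcal S$ has error greater than $\delta$.

The squared sizes sum to at most $\frac13+\frac43C_0^2s_0^2\le1$, so $\mu\in\mathcal C$.

**Two estimates of the volume change.** Suppose that $\mathcal E_S(\mu)\le\delta$ for some $S\in\mathcal S$. Then $S$ is calibrated. For $s=t_i$, we have
$$\sum_n\beta_n(s)-\tfrac12\log(1+s)=\sum_{j\ge1}(-1)^{j-1}s^j\Big(\sum_nb_n\tau_n^{j-1}-\frac1{2j}\Big).$$
By Lemma 3, the terms with $j\le I$ contribute at most $\delta\Lambda\sum_j(Bs_0)^j\le\delta\Lambda$ in absolute value. The remaining terms contribute at most $\delta$. Thus
$$\Big|\sum_n\beta_n(t_i)-\tfrac12\log(1+t_i)\Big|\le\omega. \tag{9}$$
By (5), each Gaussian factor in item 2 has error at most $\delta/\sqrt M$. Lemma 1 gives
$$\Big|\sum_n\log|1+\beta_n(t_i)|-\tfrac12\log(1+t_i)\Big|\le\omega. \tag{10}$$

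**The contradiction.** For $|\beta|\le\frac12$ we have $\beta-\log(1+\beta)\ge\beta^2/3$. So whenever $\max_n|\beta_n(t_i)|\le\frac12$, (9) and (10) imply
$$\sum_n\beta_n(t_i)^2\le6\omega\le\tfrac1{16}.$$
The hypothesis holds at $i=I$. The conclusion at $i$ implies the hypothesis at $i-1$, because $|\beta_n(2s)|\le2|\beta_n(s)|$. The conclusion therefore holds at $i=0$.

By (9), $\sum_n\beta_n(t_0)\ge t_0/4-\omega\ge t_0/5$. Cauchy–Schwarz now gives
$$\frac{s_0^2}{25MN}\le\sum_n\beta_n(t_0)^2\le\frac{24c}{MN},$$
which contradicts the choice of $c$. This proves Theorem 1. ∎

For Corollary 1, take one copy of $\mathcal N(0,1+s_0)$ and enough copies of $\gamma$ to give every uncalibrated integrator error at least $1$. A calibrated shear integrator has $b_n=0$ for all $n$. By Lemma 1, its error is at least $\min\{\frac12,\log(1+s_0)/(4\sqrt{r_1})\}$. Finally, $r_1\le3\min\{k,N\}$. ∎

## C Error Analysis of the Matching Integrator

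Constants now depend on $d$ and $L$, but never on $k$, $h$ or $\mu$. We take $h$ sufficiently small. A function of $(x,w)$ is written $\mathcal O(h^a)$ if it is bounded by
$$Ch^a\|\mu\|_\kappa(1+|x|+|w|)^C\exp\big(C_1\kappa(|x|^2+|w|^2)\big),$$
where $C_1$ does not depend on $\kappa$. We write $\mathcal O_1(h^a)$ if its first derivatives obey the same bound. The value of $\kappa$ is fixed in Appendix C.2.

Each Taylor remainder below is a sum of integrals of polynomials in $(x,w)$ times a nonempty product of factors $\nabla^jV$, $0\le j\le6$. Here (1) is used to eliminate $\sigma$-derivatives. All arguments have norm at most $C(1+|x|+|w|)$. We bound one factor using $\|\mu\|_\kappa$ and the others using regularity.

### C.1 Local Error Analysis

Let $\Psi$ be one step, acting on $(x,w)$. Each of its updates is the identity plus a map with Lipschitz constant at most $C\sqrt h$. Hence $\Psi$ is a diffeomorphism and $|\nabla\Psi-I|\le C\sqrt h$.

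Let $\Phi$ be the flow of (2) from $\rho-h/2$ to $\rho+h/2$. Put $\pi_\pm=p_{\rho\pm h/2}\otimes\gamma$, and define the local density error
$$\ell=\log\pi_+\circ\Psi+\log\det\nabla\Psi-\log\pi_-.$$
Let $H_4(w)$ be the fourth Hermite tensor.

**Lemma 4.** *We have $\Psi(x,w)=(\Phi(x),w)+\mathcal O_1(h^2)$ and*
$$\ell(x,w)=\frac{h^2\rho^2}{8}\big\langle\nabla^3V(\rho x),H_4(w)\big\rangle+\mathcal O(h^{5/2}).$$

*Proof.* Below, $V$ and its derivatives are taken at $y=\rho x$. Write $J=\nabla V$ and $\partial_w=w\cdot\nabla_y$. All derivative tensors are symmetric because $V$ is a gradient. Differentiating (1) gives
$$\partial_\sigma J=\tfrac12\Delta J+(V\cdot\nabla)J+J^2. \tag{11}$$
Since $\rho$ is the midpoint of the step,
$$\Phi(x)=x+hV+\tfrac12h^2\rho JV+\mathcal O_1(h^3).$$

**The first three substeps.** The substep $\mathsf B^\pm$ adds $\pm\frac{h\rho}2G$ to $w$, where
$$G(y,w)=\int_0^1J(y+t\sqrt h\,w)w\,dt=Jw+\mathcal O_1(\sqrt h).$$
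The same approximation holds for the first derivatives of $G$. Together, $\mathsf B^+,\mathsf A,\mathsf B^-$ add $hV$ to $x$. They add to $w$ the quantity
$$\tfrac{h\rho}2\Big[G(y,w)-G\big(y+h\rho V,\ w+\tfrac{h\rho}2G\big)\Big]=-h^2\rho^2\big[\tfrac12(V\cdot\nabla)J+\tfrac14J^2\big]w+\mathcal O_1(h^{5/2}).$$

**The correction.** Each term of $\mathsf C$ has coefficient at most $Ch^{5/4}$. Evaluating all terms at the state where $\mathsf C$ begins therefore changes their sum by $\mathcal O_1(h^{5/2})$. Replacing the differences by derivatives costs another $\mathcal O_1(h^{5/2})$, since $\eta^2=|\tau|=\sqrt h$. Moving the resulting expression to the initial state costs $\mathcal O_1(h^3)$.

Collecting terms and using (1) and (11), we obtain
$$\Psi(x,w)=(\Phi(x),w)+h^2(X,W)+\mathcal O_1(h^{5/2}), \tag{12}$$
where
$$X=-\tfrac\rho4(\partial_w^2V-\Delta V),\qquad W=Qw-\tfrac{\rho^2}8\big(\partial_w^3V-3(\Delta J)w\big),$$
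$$Q=-\tfrac\rho4\big[\rho\Delta J+((\rho V-x)\cdot\nabla)J\big].$$

**The density.** The map $(\Phi,\mathrm{id})$ has zero density error, and $\nabla\log p_\rho=\rho V-x$. Subtract its change-of-variables identity from the definition of $\ell$. Both Jacobians are within $C\sqrt h$ of the identity, so (12) gives
$$\ell=h^2\big[\operatorname{div}_xX+(\rho V-x)\cdot X+\operatorname{div}_wW-w\cdot W\big]+\mathcal O(h^{5/2}).$$
Since $X_i=-\frac\rho4\langle\partial_iJ,ww^\top-I\rangle$, the two position terms sum to $\langle Q,ww^\top-I\rangle$. The term $Qw$ in $W$ contributes $-\langle Q,ww^\top-I\rangle$ and cancels them.

With $T=\nabla^3V$, the rest of $W$ contributes
$$\tfrac{\rho^2}8\big[T(w,w,w,w)-6w^\top(\Delta J)w+3\operatorname{tr}\Delta J\big]=\tfrac{\rho^2}8\langle T,H_4(w)\rangle .\qquad∎$$

### C.2 Proof of Theorem 2

Let $(x_n,m_n)$, $0\le n\le K$, be the numerical trajectory, and put $w_n=\theta_n\cdot m_{n-1}$. Step $n$ fixes the momentum directions orthogonal to $\theta_n$. The density errors therefore telescope:
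$$R:=\log\frac\pi q(x_K,m_K)=\sum_{n=1}^K\ell_n(x_{n-1},w_n).$$
Since $(a-b)\log(a/b)\le(a+b)\log^2(a/b)$ for $a,b>0$,
$$\mathrm{KL}(q\|\pi)+\mathrm{KL}(\pi\|q)\le\mathbb E_qR^2+\mathbb E_\pi R^2.$$

We bound the two expectations together. Under $q$, the initial state is standard Gaussian. Under $\pi$, the final state has law $\mu\otimes\gamma^{\otimes k}$ and the trajectory is run backward.

In either case, let $m^*$ be the momentum at this distinguished end. Let $x_n^*$ be the exact trajectory of (2) through the position at that end. Then $m^*$ is standard Gaussian and independent of $(x_n^*)$. The exact flow and its inverse are $e^L$-Lipschitz and have linear growth, so the $x_n^*$ are uniformly sub-Gaussian.

**Moments.** Using $|G|\le L|w|$ and the coefficient bound for $\mathsf C$, one step moves the state by at most $Ch\zeta_n$, where $\zeta_n=1+|x_{n-1}|+|w_n|$. Under $q$, it follows that
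$$\zeta_n\le1+|x_0|+|\theta_n\cdot m^*|+Ch\sum_{j<n}\zeta_j .$$
The triangle inequality for the sub-Gaussian norm and Gronwall's inequality bound that norm of $\zeta_n$, uniformly in $n,k,h$.

For small $h$, the displacement obeys the same type of bound in terms of the state after the step. The argument therefore also runs backward under $\pi$.

These bounds do not involve $\kappa$. We now fix $\kappa\le\frac12$ so small that the weights in the notation $\mathcal O$ have bounded fourth moments on both trajectories, uniformly over the segments joining them. By Lemma 4 and Gronwall's inequality,
$$\big\|\,|x_n-x_n^*|+|m_n-m^*|\,\big\|_{L^4}\le Ch.$$

**Cancellation between steps.** Let $T_n=\frac{\rho_n^2}8\nabla^3V_{\sigma_n}(\rho_nx_{n-1}^*)$, where $\rho_n,\sigma_n$ are the parameters of step $n$. Then $\mathbb E|T_n|^2\le C\|\mu\|_\kappa^2$.

Replacing $(x_{n-1},w_n)$ by $(x_{n-1}^*,\theta_n\cdot m^*)$ in the leading term of Lemma 4 costs at most $Ch^3\|\mu\|_\kappa$ in $L^2$. Summing over the $K=1/h$ steps gives
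$$\Big\|R-h^2\sum_n\langle T_n,H_4(\theta_n\cdot m^*)\rangle\Big\|_{L^2}\le Ch^{3/2}\|\mu\|_\kappa .$$
For symmetric tensors $T,T'$ and unit vectors $\theta,\theta'$, Hermite orthogonality gives
$$\mathbb E\big[\langle T,H_4(\theta\cdot m^*)\rangle\langle T',H_4(\theta'\cdot m^*)\rangle\big]=24(\theta^\top\theta')^4\langle T,T'\rangle .$$
The $T_n$ are independent of $m^*$. Conditioning on them and applying (4), we find
$$\mathbb ER^2\le C\|\mu\|_\kappa^2\Big(h^3+h^4\sum_{n,n'}(\theta_n^\top\theta_{n'})^4\Big)\le C\|\mu\|_\kappa^2\Big(h^3+\frac{h^2}{k^2}\Big).$$
Since $h\asymp1/N$, this proves the KL bound.

Finally, Talagrand's (1996) inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ in every dimension. The target $\pi$ is the image of a standard Gaussian under an $e^L$-Lipschitz bijection. Hence, for every law $q$,
$$W_2^2(q,\pi)\le2e^{2L}\,\mathrm{KL}(q\|\pi). \tag{13}$$
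This proves the Wasserstein bound. ∎
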